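\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xmpl}[thm]{Example}

\title{A Collusion-Proof Knaster Procedure\\ under Exchangeable Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the procedure of Knaster (1946) a coalition can secure a gain that does not depend on what the other agents declare. Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) study this gain and ask which coalition will form. We show that the incentive to collude can be removed without giving up efficiency, budget balance or Knaster's guarantee. For $n$ agents with equal rights and quasi-linear private valuations, we construct a procedure that consults $n-1$ sealed reference valuations, such as samples from the agents' population, and has no prior in its rules. Whatever the others declare, a truthful agent receives her proportional share if her valuation is subadditive or the problem is one of rent division, and her minMax share in general. No coalition that regards the outsiders' valuations and the references as exchangeable gains in expectation, even with side payments and internal resale. For independent valuations with a known common law, no references are needed. For gross substitutes and for rent division, a formula of Shapley type gives the same guarantees with $n^2-n+1$ welfare computations. Already for one object, fewer references do not suffice when the law is unknown, and the symmetry of the beliefs cannot be dropped.
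\end{abstract}

\section{Introduction}
\label{intro}

Fragnelli and Marina (2009) observed that a group of agents can manipulate the procedure of Knaster (1946) at no risk. Briata, Dall'Aglio and Fragnelli (2012) turned the profits of such groups into a cooperative game. Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) computed the Shapley value of this \emph{gain game}, suggested reading it as an insurance against collusion, and raised the question of which coalition will prevail. In this paper we address the problem behind these works: can the procedure be repaired so that no coalition is worth forming?

Knaster's procedure has three virtues. The objects go to those who value them most, the compensations add up to zero, and a truthful agent receives at least one $n$-th of her value for the estate, whatever the others declare. Its weak point is the equal division of the remaining surplus, since a coalition that inflates its losing bids takes money from every outsider. It is too much to ask that the truth be a dominant strategy (Green and Laffont, 1979). We ask instead that no coalition gain in expectation, and we keep the three virtues at every profile of declarations.

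Our main result, Theorem \ref{main}, says that this is possible for any number $n$ of agents with equal rights and quasi-linear private valuations, and for any finite set of objects. The mediator needs $n-1$ sealed \emph{reference} valuations, for instance those of people from the same population who have no stake in the division. She uses them only to divide the surplus. A truthful agent always receives her proportional share if her valuation is subadditive or the problem is one of rent division; with other valuations she receives the minMax share of Bogomolnaia and Moulin (2022). No coalition gains under any belief in which the outsiders' valuations and the references are exchangeable. The beliefs may be correlated, may differ across coalitions, and need not be known to the mediator. If the valuations are independent with a known common law, the references can be averaged out.

Earlier work treats the two requirements separately. On the side of guarantees, Cramton, Gibbons and Klemperer (1987) show that an equal partnership in one object can be dissolved efficiently with interim participation constraints, and Segal and Whinston (2011) extend interim participation to general allocation problems. For one object, Galavotti, Muto and Oyama (2011) obtain the guarantee ex post, and Fujinaka (2008) obtains envy-freeness. These results concern individual deviations.

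On the side of coalitions, Che and Kim (2006) make Bayesian mechanisms robust to collusion under interim participation constraints. The closest works are Safronov (2018) and Cs\'oka, Liu, Rodivilov and Teytelboym (2024). For independent types with known laws, they construct efficient and balanced mechanisms in which a truthful agent's expected payoff does not depend on the others' reports. We take from them the principle that this property excludes collusion. Their guarantee holds on average over the agent's own valuation, and Example \ref{grid} shows that the symmetric form of their mechanism can leave a truthful agent with a negative payoff when valuations are subadditive. Cs\'oka (2025) dispenses with the prior at the price of lower guarantees, again in expectation. We know of no earlier result that combines efficiency, budget balance and immunity to all coalitions with proportionality at every profile.

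Samples have replaced priors elsewhere in mechanism design (Fu, Haghpanah, Hartline and Kleinberg, 2014), and the exchangeability of an agent with samples of her type is used by Hartline, Kleinberg and Malekian (2011). Our proof reduces the design problem to a fractional matching problem on the $n$-subsets of a set with $2n-1$ elements. We solve it by an inequality on Knaster's surplus, together with an induction that Feder and Mihail (1992) devised for matroids.

Section \ref{basic} fixes the model. Section \ref{procedure} presents the procedure and its consequences for coalition formation. Section \ref{shapley} gives an explicit version for gross substitutes and for rent division, and relates it to the Shapley value. Section \ref{limits} shows what cannot be improved, and Section \ref{concl} lists some open questions. The proof of the main theorem is completed in the Appendix.

\section{Notation and Basic Definitions}
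\label{basic}

The agents form the set $N=\{1,\ldots,n\}$, with $n\ge2$. They have equal rights, utilities linear in money and no budget constraints, and each knows her own valuation. We write $s=|S|$, and $B+e$ and $B-i$ for $B\cup\{e\}$ and $B\setminus\{i\}$.

\subsection{Division problems}

A \emph{division problem} consists of a finite set $L$ of \emph{lots} and a non-empty set $\A\subseteq L^n$ of \emph{assignments}, closed under permutations of the coordinates. A \emph{valuation} is any vector $y\in\R^L$. The \emph{welfare} of a profile $v=(v_1,\ldots,v_n)$, the \emph{fair share} of a valuation $y$, and the \emph{surplus} are
\[
W(v)=\max_{a\in\A}\sum_{i\in N}v_i(a_i),\qquad
F(y)=\frac1n\min_{a\in\A}\sum_{l\in N}y(a_l),\qquad
Z(v)=W(v)-\sum_{i\in N}F(v_i).
\]
The functions $W$ and $Z$ are symmetric. Permuting the lots of any assignment at random shows that $Z\ge0$. Two cases are of special interest.

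In an \emph{estate problem}, the lots are the subsets of a finite set $M$ of objects, and the assignments are the ordered partitions of $M$, with empty parts allowed. Here $F$ is the minMax utility of Bogomolnaia and Moulin (2022). Suppose that $y(\varnothing)=0$ and that $y$ is \emph{subadditive}, that is, $y(A\cup B)\le y(A)+y(B)$ for disjoint $A$ and $B$. Then $F(y)=y(M)/n$, which is Knaster's proportional share. With one object we identify a valuation with a number.

In \emph{rent division}, the lots are $n$ rooms, each agent gets one, and valuations are net of an equal part of the rent. Here $F(y)$ is the average value of a room, which is again the proportional share.

\subsection{Procedures}

\begin{defn}
A \emph{procedure with $m$ references} on a domain $D\subseteq\R^L$ collects declarations $b\in D^n$ and a list $x\in D^m$ that the agents do not see. It selects an assignment $a(b)$ attaining $W(b)$, and pays compensations $c_i(b;x)$ that add up to zero. The \emph{payoff} of agent $i$, according to her declaration, is
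\[
V_i(b;x)=b_i(a_i(b))+c_i(b;x).
\]
The procedure is \emph{anonymous} if relabelling the agents permutes the payoffs accordingly. It is \emph{fair} if $V_i(b;x)\ge F(b_i)$ for all $i$, $b$ and $x$.
\end{defn}

All maps are assumed Borel. Efficiency and budget balance are part of the definition. Any functions $V_i$ with $\sum_iV_i(b;x)=W(b)$ define a procedure, and our results hold for every way of breaking ties. For additive valuations, Knaster's procedure has $m=0$ and $V_i(b)=F(b_i)+Z(b)/n$.

\subsection{Collusion and the gain game}

Let $v$ be the true profile. Suppose that a coalition $S$ declares $b_S$ and the others tell the truth. The colluders share their money and may reallocate what they receive. Their \emph{gain} is
\[
G(S,b_S;v,x)=\max_{a'}\sum_{i\in S}\big[v_i(a'_i)+c_i(b_S,v_{-S};x)\big]-\sum_{i\in S}V_i(v;x),
\]
where $a'$ ranges over the assignments that agree with $a(b_S,v_{-S})$ outside $S$. The final payoffs of all the agents add up to at most $W(v)$, and their payoffs under truthful declarations add up to $W(v)$. Hence
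\begin{equation}
\label{gainbound}
G(S,b_S;v,x)\le\sum_{j\notin S}\big[V_j(v;x)-V_j(b_S,v_{-S};x)\big].
\end{equation}

The \emph{gain game} assigns to $S$ the gain that it can secure with no information on the others:
\[
v_g(S)=\sup_{b_S}\ \inf_{v_{-S},\,x}G(S,b_S;v,x).
\]
For Knaster's procedure with one object, $v_g(S)=\frac{n-s}{n^2}\sum_{i\in S}(\max_{j\in S}v_j-v_i)$ (Briata et al., 2017). We ask for much more than $v_g=0$.

\begin{defn}
\label{defcp}
A procedure is \emph{collusion-proof} if, for every coalition $S$, every $v_S$ and $b_S$, and every list of $n-s+m$ valuations, the average of $G(S,b_S;v,x)$ over all orderings of this list as $(v_{-S},x)$ is non-positive.
\end{defn}

A random list is \emph{exchangeable} if its law is invariant under permutations. Definition \ref{defcp} is equivalent to $\E\,G\le0$ for every exchangeable belief about $(v_{-S},x)$ under which the expectation exists. This covers valuations drawn independently from one unknown law, and also valuations that are independent and identically distributed given an unknown common state. The case $s=1$ is Bayesian incentive compatibility. In a collusion-proof procedure the gain game is null, and every false declaration that gains in some situation loses in another.

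\begin{defn}
A procedure with $n-1$ references has the \emph{insurance property} if, for every $i$, every $b_{-i}$ and every list $y$ of $n$ valuations, the average of $V_i(b_i,b_{-i};x)$ over all orderings of $y$ as $(b_i,x)$ equals $W(y)/n$.
\end{defn}

\begin{prop}
\label{insure}
A procedure with the insurance property is collusion-proof.
\end{prop}
\begin{proof}
Fix $j\notin S$, and group the orderings in Definition \ref{defcp} according to the entries given to the outsiders other than $j$. Within a group, the remaining $n$ entries $y$ are ordered in all ways as $(v_j,x)$. Both $V_j(v;x)$ and $V_j(b_S,v_{-S};x)$ then average to $W(y)/n$. So the right-hand side of \eqref{gainbound} averages to zero.
\end{proof}

\section{A Collusion-Proof Procedure}
\label{procedure}

In this section we state the main result, describe the procedure, and derive its consequences for coalition formation.

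\begin{thm}
\label{main}
In every division problem there is an anonymous, fair and collusion-proof procedure with $n-1$ references, defined on the domain $\R^L$ of all valuations. Its payoffs are continuous and it has the insurance property.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

The procedure works as follows. The mediator pools the declarations and the references in one list $w=(b,x)$, indexed by $E=\{1,\ldots,2n-1\}$. She imagines dividing the lots among each $n$-subset $B$ of $E$, with surplus $Z(B)=Z(w_B)$. For $i\in B$, let
\[
B^i=(E\setminus B)+i
\]
be the group in which $i$ faces exactly those whom she does not face in $B$. The mediator divides all these surpluses at once, in such a way that $i$ gets the same amount in $B$ as in $B^i$:
\begin{equation}
\label{system}
z(B,i)\ge0,\qquad\sum_{i\in B}z(B,i)=Z(B),\qquad z(B,i)=z(B^i,i).
\end{equation}
She takes the solution $z_w$ of least Euclidean norm and carries out only the real division, with
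\begin{equation}
\label{payoff}
V_i(b;x)=F(b_i)+z_w(N,i).
\end{equation}
An agent's payoff is thus unchanged if her opponents and the references trade places. The substance of Theorem \ref{main} is that \eqref{system} always has a solution.

\begin{xmpl}
For $n=2$, system \eqref{system} has one solution, which gives
\[
V_1=\tfrac12\big[W(b_1,b_2)+W(b_1,x)-W(b_2,x)\big].
\]
With one object, the higher bidder takes it and pays the other agent half the median of $b_1$, $b_2$ and $x$. For $n=3$, the system asks for non-negative weights on the 15 edges of the Petersen graph, with prescribed sums at the 10 vertices.
\end{xmpl}

Solvability rests on a combinatorial lemma. Call a function $f$ on the $k$-subsets of a finite set \emph{self-bounding} if
\begin{equation}
\label{sb}
\sum_{i\in K}f(B-i+e)\ge(|K|-1)f(B)
\end{equation}
for every $k$-subset $B$, every $e\notin B$ and every non-empty $K\subseteq B$. In other words, the losses caused by substituting $e$ for the members of $K$, one at a time, add up to at most $f(B)$. The name comes from a similar condition of Boucheron, Lugosi and Massart (2000). In the Appendix we show that the surplus is self-bounding.

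\begin{lem}
\label{coupling}
Let $k,l\ge1$ and $|E|=k+l-1$. Let $f$ and $h$ be strictly positive self-bounding functions on the $k$-subsets and on the $l$-subsets of $E$, respectively. Let $B$ and $C$ be random subsets with probabilities proportional to $f$ and $h$. Then $B$ and $C$ can be coupled so that $B\cup C=E$.
\end{lem}
\begin{proof}
Put $A=E\setminus C$. We want a coupling with $A\subseteq B$. By the theorem of Strassen (1965), one exists if and only if
\begin{equation}
\label{dom}
\Prob(A\in\U)\le\Prob(B\in\U)
\end{equation}
for every family $\U$ of subsets of $E$ that is closed under taking supersets. We prove \eqref{dom} by induction on $|E|$. If $k=1$ then $A=\varnothing$, and if $l=1$ then $B=E$, so we may assume $k,l\ge2$.

Fix $e\in E$, and add up \eqref{sb}, with $K=B$, over the $k$-subsets that do not contain $e$. Each $k$-subset containing $e$ appears $|E|-k=l-1$ times on the left. Therefore $(l-1)\Prob(e\in B)\ge(k-1)\Prob(e\notin B)$. Together with the same argument for $C$, this gives
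\[
\Prob(e\in B)\ge\frac{k-1}{k+l-2},\qquad\Prob(e\in C)\ge\frac{l-1}{k+l-2}.
\]
The two bounds add up to one. So $p=\Prob(e\in A)$ and $q=\Prob(e\in B)$ satisfy $p\le q$, and both lie strictly between $0$ and $1$. Define
\begin{align*}
\alpha_1&=\Prob(A\in\U\mid e\in A),&\beta_1&=\Prob(B\in\U\mid e\in B),\\
\alpha_0&=\Prob(A\in\U\mid e\notin A),&\beta_0&=\Prob(B\in\U\mid e\notin B).
\end{align*}
On $E-e$, the functions $f(\cdot+e)$ and $h(\cdot+e)$ and the restrictions of $f$ and $h$ are all self-bounding. The induction hypothesis for $f(\cdot+e)$ and $h$, with sizes $(k-1,l)$ and the family $\{T:T+e\in\U\}$, gives $\alpha_1\le\beta_1$. For $f$ and $h(\cdot+e)$, with sizes $(k,l-1)$ and the members of $\U$ that avoid $e$, it gives $\alpha_0\le\beta_0$.

Following Feder and Mihail (1992), we now choose $e$. Since $|B|$ is constant, the covariances of the event $\{B\in\U\}$ with the events $\{e\in B\}$, $e\in E$, add up to zero. One of them is non-negative, and for that $e$ we have $\beta_1\ge\beta_0$. Then
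\[
\Prob(A\in\U)=p\alpha_1+(1-p)\alpha_0\le p\beta_1+(1-p)\beta_0\le q\beta_1+(1-q)\beta_0=\Prob(B\in\U).\qedhere
\]
\end{proof}

The first consequence of the theorem is that it no longer matters which coalitions form.

\begin{cor}
\label{rings}
Apply a procedure with the insurance property to an estate or rent division problem in which $(v,x)$ is exchangeable with finite mean. Partition the agents into coalitions in any way. Each coalition observes its members' valuations, chooses their declarations (possibly at random, with finite mean), reallocates what they receive, and maximizes their expected joint payoff. Then truthful declaration is an equilibrium. In every equilibrium the final assignment is almost surely efficient, and each coalition $S$ has expected payoff $\frac sn\E\,W(v)$.
\end{cor}
\begin{proof}
Suppose that a coalition declares truthfully and does not reallocate, and let $i$ be one of its members. Then $b_{-i}$ depends only on $v_{-i}$ and on independent randomization. Given these, $(v_i,x)$ is exchangeable. By the insurance property, the expected payoff of $i$ is $\E\,W(v_i,x)/n=\E\,W(v)/n$. So each coalition secures $\frac sn\E\,W(v)$ by telling the truth, whatever the others do. These amounts add up to $\E\,W(v)$, while the realized payoffs add up to at most $W(v)$, with equality only if the final assignment is efficient. All the claims follow.
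\end{proof}

The second consequence is a procedure which, like Knaster's, uses nothing but the declarations.

\begin{cor}
\label{prior}
Let $\mu$ be a law on $D\subseteq\R^L$ with finite mean. With $V$ as in Theorem \ref{main}, let $V_i^\mu(b)=\E\,V_i(b;x)$, where the references are independent with law $\mu$. Then $V^\mu$ is an anonymous and fair procedure without references, and:
\begin{enumerate}[a)]
\item no coalition gains in expectation when the outsiders' valuations are independent with law $\mu$;
\item its gain game is null, whatever the true law of the valuations;
\item if $\mu$ has full support in $D$, a false declaration by a coalition that never loses never gains either.
\end{enumerate}
\end{cor}
\begin{proof}
We have $F(b_i)\le V_i(b;x)\le F(b_i)+Z(b)$, so $V^\mu$ is well defined, and it is continuous by dominated convergence. Anonymity and fairness pass to the average. Let $\Delta(v_{-S})$ be the right-hand side of \eqref{gainbound} for $V^\mu$. By the proof of Proposition \ref{insure}, $\Delta$ has mean zero under $\mu$. This proves a), and b) follows because an infimum is at most a mean. If the gain is never negative, then $\Delta$ is continuous and non-negative with mean zero. Under full support $\Delta$ vanishes identically, and \eqref{gainbound} gives c).
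\end{proof}

Parts b) and c) apply to the completely risk-averse agents of Fragnelli and Marina (2009), who use no beliefs. Against them the mediator may pick any $\mu$ with full support and finite mean.

\section{Computing the Payoffs: the Shapley Value}
\label{shapley}

System \eqref{system} requires $\binom{2n-1}{n}$ evaluations of $W$. We now give a much faster procedure for two classical domains. Seat the agents at a round table, so that their indices are read modulo $n$, and put
\[
H_i=\sum_{k=1}^{n-1}W(b_i,\ldots,b_{i+k-1},x_k,\ldots,x_{n-1}).
\]
The \emph{round table procedure} pays
\begin{equation}
\label{table}
V_i(b;x)=\frac1n\big[W(b)+H_i-H_{i+1}\big].
\end{equation}
These payoffs add up to $W(b)$. They take $n^2-n+1$ evaluations of $W$, hence polynomial time for additive valuations and for rent division. Drawing the seats by lot makes the procedure anonymous in expectation.

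The \emph{gross substitutes} valuations, taken monotone and with $y(\varnothing)=0$, include the additive and the unit-demand ones. We use only the following fact about them (Ausubel and Milgrom, 2002). For a finite list of such valuations, the largest welfare $\omega(T)$ obtainable by dividing the estate among a sublist $T$ is a monotone and submodular function of $T$.

\begin{thm}
\label{round}
In every division problem, the round table procedure has the insurance property and is therefore collusion-proof. It is fair
\begin{enumerate}[a)]
\item in estate problems, on the domain of gross substitutes valuations;
\item in rent division, on the domain of all valuations.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $i$, let $e=b_i$, and write
\[
(y_1,\ldots,y_{2n-2})=(x_1,\ldots,x_{n-1},b_{i+1},\ldots,b_{i+n-1}).
\]
Consider the sublists $I_k=(y_{k+1},\ldots,y_{k+n-1})$ for $0\le k\le n-1$, and $J_k=I_k+x_k$ for $1\le k\le n-1$. Then \eqref{table} reads
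\begin{equation}
\label{windows}
nV_i=W(I_0+e)+\sum_{k=1}^{n-1}\big[W(I_k+e)-W(J_k)\big].
\end{equation}
The first term is $W(e,x)$. Since $I_k$ does not contain the entry $x_k$, the $k$-th bracket changes sign when $e$ and $x_k$ are exchanged. It therefore averages to zero over the orderings of $(e,x)$, which proves the insurance property.

To prove a), let $T_k=(x_{k+1},\ldots,x_{n-1})$. Then $T_k\subseteq I_k$, $T_0=I_0$, and $T_{n-1}$ is empty. By monotonicity and submodularity,
\[
W(J_k)-W(I_k+e)\le\omega(I_k+e+x_k)-\omega(I_k+e)\le\omega(T_{k-1}+e)-\omega(T_k+e).
\]
The sum over $k$ of the last expression is $W(I_0+e)-e(M)$. So \eqref{windows} gives $nV_i\ge e(M)\ge nF(e)$.

To prove b), we use an identity between determinants of consecutive columns, familiar from the study of Grassmannians (see Marsh and Scott, 2016). Choose algebraically independent real numbers $\xi_{tr}$. For $\tau>1$ and $1\le t\le2n-2$, let $u_t\in\R^n$ have coordinates $\xi_{tr}\tau^{y_t(r)}$, where $r$ ranges over the rooms. Put $\delta_k=\det(u_k,\ldots,u_{k+n-1})$ for $1\le k\le n-1$. The coefficient of the highest power of $\tau$ in $\delta_k$ is a signed sum of distinct monomials in the $\xi_{tr}$, so it is not zero. Hence $|\delta_k|$ has exact order $\tau^{W(J_k)}$ as $\tau\to\infty$.

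For $0\le k\le n-1$, define $d_k\in\R^n$ by $\langle d_k,u\rangle=\det(u,u_{k+1},\ldots,u_{k+n-1})$. Consider the matrix with entries $\langle d_k,u_t\rangle$, with rows in the order $k=1,\ldots,n-1,0$ and columns $t=1,\ldots,n$. It is lower triangular, with diagonal $\delta_1,\ldots,\delta_{n-1},\pm\delta_1$. Its determinant is also $\pm\det(d_0,\ldots,d_{n-1})\,\delta_1$. For large $\tau$ we may cancel $\delta_1$ and obtain
\begin{equation}
\label{twist}
\det(d_0,\ldots,d_{n-1})=\pm\,\delta_1\cdots\delta_{n-1}.
\end{equation}
Each exponent of $\tau$ in the $r$-th coordinate of $d_k$ is the value of an assignment of $I_k$ to the rooms other than $r$. It is therefore at most $W(I_k+e)-e(r)$. Comparing orders in \eqref{twist} gives
\[
\sum_{k=1}^{n-1}W(J_k)\le\sum_{k=0}^{n-1}W(I_k+e)-\sum_re(r).
\]
By \eqref{windows}, $nV_i\ge\sum_re(r)=nF(e)$.
\end{proof}

\begin{xmpl}
Three agents divide one object, and agents 1 and 3 value it at 10 and 1. In Knaster's procedure they gain 1 for sure if both declare 10. At the round table, suppose that $v_2$ and the two references are the numbers 6, 3, 2 in some order. The same collusion gives the following results.
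\begin{center}
\small
\begin{tabular}{|l||c|c|c|c|c|c|}\hline
$(v_2,x_1,x_2)$&$(6,3,2)$&$(6,2,3)$&$(3,6,2)$&$(3,2,6)$&$(2,6,3)$&$(2,3,6)$\\\hline\hline
Fair share of 2&$2$&$2$&$1$&$1$&$2/3$&$2/3$\\\hline
$V_2$, no collusion&$3$&$3$&$1$&$2$&$1$&$2$\\\hline
$V_2$, collusion&$2$&$2$&$2$&$2$&$2$&$2$\\\hline
Gain of $\{1,3\}$&$1$&$1$&$-1$&$0$&$-1$&$0$\\\hline
\end{tabular}
\end{center}
Agent 2 always gets at least her fair share, and the gains of the colluders add up to zero.
\end{xmpl}

Recall that the Shapley value $\phi_i$ (Shapley, 1953) is the expected marginal contribution of $i$ to a random coalition of other agents, whose size is uniform on $\{0,\ldots,n-1\}$ and which is uniform given its size. The insurance provided by the round table is a Shapley value, although not that of the gain game.

\begin{prop}
\label{shapform}
Let $X_1,\ldots,X_n$ and the references be independent with a common law of finite mean, and define the game $\gamma_b(S)=\E\,W(b_S,X_{-S})-\E\,W(X)$. Averaged over the references and the seatings, the payoff \eqref{table} equals
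\begin{equation}
\label{shap}
\frac1n\E\,W(X)+\phi_i(\gamma_b).
\end{equation}
\end{prop}
\begin{proof}
The $k$ agents who follow $i$ form a uniformly random $k$-subset $P$ of $N-i$. Given $P$, the $k$-th bracket in \eqref{windows} has mean $\gamma_b(P+i)-\gamma_b(P)$. The first term has mean $\E\,W(X)+\gamma_b(\{i\})$.
\end{proof}

For identically distributed agents, \eqref{shap} is the payoff in the symmetric form of the mechanisms of Safronov (2018) and Cs\'oka et al.\ (2024); see Cs\'oka (2026) for an account. Theorem \ref{round} shows that this mechanism is fair for gross substitutes and for rent division. On the subadditive domain it is not, so Theorem \ref{main} needs a different construction.

\begin{xmpl}
\label{grid}
Let $n=3$. The estate has five objects. Four of them form a $2\times2$ grid, with rows $R_1,R_2$ and columns $C_1,C_2$. For each of these four lines $\ell$, let $y_\ell(B)$ be $0$ if $B$ is empty, $2$ if $B\supseteq\ell$, and $1$ otherwise. These valuations are monotone and subadditive. A group of two or three of them attains a welfare equal to its size plus 2 if it includes two distinct parallel lines, and equal to its size plus 1 otherwise.

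Let the common law be uniform on $\{y_{R_2},y_{C_2}\}$, and let $b=(0,y_{R_1},y_{C_1})$. By \eqref{windows}, the payoff \eqref{shap} of agent 1 is
\[
\frac13\left[3+\left(\frac72-\frac{19}4\right)+(3-5)\right]=-\frac1{12},
\]
whereas her fair share is $0$.
\end{xmpl}

\section{Limits to Collusion-Proofness}
\label{limits}

We now examine whether Theorem \ref{main} could assume less or promise more. Let the agents' valuations $X_1,\ldots,X_n$ and the references be independent, with finitely supported laws on $D$. A procedure \emph{resists collusion} under these laws if $\E\,G(S,b_S;v,x)\le0$ for all $S$ and all $v_S,b_S\in D^S$, where $v_{-S}=X_{-S}$. A collusion-proof procedure does so whenever all the laws coincide.

The next lemma shows that some form of insurance is necessary. Its proof is the envelope argument of Holmstr\"om (1979), applied to a coalition.

\begin{lem}
\label{envelope}
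If $D$ is convex and a procedure resists collusion, then for each $j$ the number $C_j=\E\,V_j(X_j,b_{-j};x)$ does not depend on $b_{-j}$. Moreover, $\sum_jC_j=\E\,W(X)$.
\end{lem}
\begin{proof}
Let $S=N-j$. For $b\in D^S$, let $Q(b)\in\R^{S\times L}$ list the probabilities with which the members of $S$ get the various lots when they declare $b$. Let $U(b)=\E\sum_{i\in S}V_i(X_j,b;x)$ and $\overline W(b)=\E\,W(X_j,b)$. For $v,b\in D^S$, resistance to collusion and efficiency give, respectively,
\[
U(v)\ge U(b)+\langle v-b,Q(b)\rangle,\qquad\overline W(v)\ge\overline W(b)+\langle v-b,Q(b)\rangle.
\]
Exchanging $v$ and $b$, we see that both $U(v)-U(b)$ and $\overline W(v)-\overline W(b)$ lie between $\langle v-b,Q(b)\rangle$ and $\langle v-b,Q(v)\rangle$. The expected payoff $T=\overline W-U$ of agent $j$ thus satisfies
\[
|T(v)-T(b)|\le\langle v-b,Q(v)-Q(b)\rangle.
\]
Apply this to $r$ equal pieces of the segment from $b$ to $v$, and add. The right-hand sides add up to $\frac1r\langle v-b,Q(v)-Q(b)\rangle$, which tends to zero as $r\to\infty$. So $T$ is constant. The last claim follows by taking $b_{-j}=X_{-j}$ and adding over $j$.
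\end{proof}

\begin{thm}
\label{tight}
In parts a)--c) there is one object and $D=[0,1]$.
\begin{enumerate}[a)]
\item A procedure that resists collusion under every common law on $\{0,1\}$ has at least $n-1$ references.
\item There are laws, not all equal, under which no fair procedure resists collusion.
\item If $n\ge3$, no envy-free procedure resists collusion under a common law other than the point mass at $1$.
\item In an estate problem, let $D$ consist of all monotone valuations that vanish on $\varnothing$. Let $e\in D$, and let $A_1,\ldots,A_n$ be a partition of $M$ with no empty part. There is a common law under which every procedure that resists collusion sometimes gives an agent who declares $e$ a payoff of at most $\frac1n\sum_le(A_l)$.
\end{enumerate}
\end{thm}
\begin{proof}
a) Let $p$ be the probability of the value $1$. Taking $b_{-j}=0$ shows that $C_j$ is a polynomial in $p$ of degree at most $m+1$. But $\sum_jC_j=1-(1-p)^n$ has degree $n$.

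b) Let $X_n=1$, and $X_j=0$ for $j<n$. When everybody declares $t$, fairness forces all payoffs to equal $t/n$. Hence $C_n=1/n$, and $C_j=0$ for $j<n$. This contradicts $\sum_jC_j=1$.

c) Let all agents other than $j$ declare $1$. The winner and at least one loser have declared $1$, so they must have equal payoffs, and all the losers must get the same compensation. Every payoff is then $1/n$. Hence $\sum_jC_j=1>\E\,W(X)$.

d) We use a valuation that Bogomolnaia and Moulin (2022) employ for envy-free rules. Take $\lambda>n\,e(M)$, and let $y(B)=\max\{\lambda+e(A_l):A_l\subseteq B\}$, with $y(B)=0$ if $B$ contains no part. Put $\sigma=\sum_le(A_l)$. By the choice of $\lambda$, at the profiles $(y,\ldots,y)$ and $(e,y,\ldots,y)$ an optimal assignment gives a whole part to every agent with valuation $y$. Therefore
\[
W(y,\ldots,y)=n\lambda+\sigma,\qquad W(e,y,\ldots,y)=(n-1)\lambda+\sigma.
\]
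Let the common law be the point mass at $y$, and choose $i$ with $C_i\le\lambda+\sigma/n$. If $i$ declares $e$ and all other declarations and references equal $y$, each $j\ne i$ receives $C_j$. Agent $i$ is left with $(n-1)\lambda+\sigma-\sum_{j\ne i}C_j=C_i-\lambda\le\sigma/n$.
\end{proof}

By part d), the share $F(e)$ cannot be raised whenever a partition with no empty part attains the minimum that defines it. In particular, with at least $n$ objects, an agent who values only the whole estate cannot be guaranteed a positive payoff. So the share $e(M)/n$ cannot be extended from subadditive valuations to all monotone ones. Part c) should be compared with Fujinaka (2008), where envy-freeness is compatible with individual Bayesian incentives.

\section{Concluding Remarks}
\label{concl}

Under exchangeable beliefs, collusion is not a price that must be paid for Knaster's guarantee. It is enough to change the division of the surplus, with the help of $n-1$ reference valuations or of a known common law. The protection concerns expected gains: a coalition that learns the outsiders' valuations or the references may still profit, although a truthful outsider keeps her fair share even then.

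Two questions remain open. The first is whether a fair and collusion-proof procedure for all subadditive valuations can be run with a number of welfare computations polynomial in $n$. The second is to describe the unequal entitlements and the asymmetric laws for which such a procedure exists. Part b) of Theorem \ref{tight} shows that some restriction is needed.

\appendix
\section{Appendix: Proof of Theorem \ref{main}}

We first show that Knaster's surplus is self-bounding. No assumption on the valuations is needed.

\begin{lem}
\label{replace}
For every profile $v$, every valuation $e$ and every non-empty $K\subseteq N$, with $k=|K|$,
\[
\sum_{i\in K}Z(e,v_{-i})\ge(k-1)Z(v).
\]
\end{lem}
\begin{proof}
Let $a$ be an optimal assignment for $v$. For a valuation $y$ write $\bar y=\frac1n\sum_ly(a_l)$, so that $\bar y\ge F(y)$. Fix $i\in K$. We distribute the lots $a_1,\ldots,a_n$ at random among the members of the profile $(e,v_{-i})$, with the following probabilities:
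\begin{itemize}
\item each $j\in K-i$ keeps $a_j$;
\item the newcomer $e$ gets $a_i$ with probability $\frac kn$, and each $a_l$ with $l\notin K$ with probability $\frac1n$;
\item each $j\notin K$ gets $a_i$ with probability $\frac1n$, and each $a_l$ with $l\notin K$ with probability $\frac1{nk}$, increased by $\frac{k-1}k$ if $l=j$.
\end{itemize}
The probabilities for the newcomer, and those for the lot $a_i$, add up to $\frac kn+\frac{n-k}n=1$. Those for an agent $j\notin K$, and those for a lot $a_l$ with $l\notin K$, add up to $\frac1n+\frac{n-k}{nk}+\frac{k-1}k=1$. The matrix of probabilities is thus doubly stochastic. By Birkhoff's theorem it is a mixture of permutations of $a$, all of which belong to $\A$. So its expected value is at most $W(e,v_{-i})$.

Now add these expected values over $i\in K$. An agent $j\in K$ contributes $(k-1)v_j(a_j)$. The newcomer contributes $k\bar e$. An agent $j\notin K$ contributes $(k-1)v_j(a_j)+\bar v_j$. Hence
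\[
\sum_{i\in K}W(e,v_{-i})\ge(k-1)W(v)+kF(e)+\sum_{j\notin K}F(v_j).
\]
The fair shares in the $k$ profiles on the left add up to
\[
kF(e)+(k-1)\sum_{j\in N}F(v_j)+\sum_{j\notin K}F(v_j).
\]
Subtracting this from both sides gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix the list $w=(b,x)$ and let $\varepsilon>0$. By Lemma \ref{replace}, the function $Z(B)+\varepsilon$ on the $n$-subsets of $E$ is self-bounding, and it is strictly positive. Let $\Sigma$ be the sum of its values. Apply Lemma \ref{coupling} with $k=l=n$ and $f=h=Z+\varepsilon$, and let $P(B,C)$ be the resulting joint law. Two $n$-subsets $B$ and $C$ cover $E$ exactly when $C=B^i$ for some $i\in B$, and this $i$ is unique. Moreover $(B^i)^i=B$. So
\[
z(B,i)=\frac\Sigma2\big[P(B,B^i)+P(B^i,B)\big]
\]
is non-negative, satisfies $z(B,i)=z(B^i,i)$, and adds up over $i\in B$ to $Z(B)+\varepsilon$. These vectors stay bounded as $\varepsilon\to0$, and any cluster point solves \eqref{system}.

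The solutions of \eqref{system} therefore form a non-empty compact convex set, which has a unique point $z_w$ of least norm. The payoffs \eqref{payoff} add up to $\sum_iF(b_i)+Z(b)=W(b)$, so they define a procedure. It is fair because $z_w\ge0$.

By uniqueness, permuting the entries of $w$ permutes $z_w$ accordingly. Permutations of $N$ show that the procedure is anonymous. Permutations of $E\setminus N$ show that the order of the references is irrelevant. Finally, a permutation that fixes $i$ and exchanges $N-i$ with $E\setminus N$ maps $N$ to $N^i$. Since $z_w(N,i)=z_w(N^i,i)$, it gives
\begin{equation}
\label{mirror}
V_i(e,b_{-i};x)=V_i(e,x;b_{-i}),
\end{equation}
where on the right agent $i$ declares $e$, the other agents declare the entries of $x$, and $b_{-i}$ serves as the list of references.

Let $y$ be any list of $n$ valuations. By \eqref{mirror} and anonymity,
\[
\sum_{k=1}^nV_i(y_k,b_{-i};y_{-k})=\sum_{k=1}^nV_i(y_k,y_{-k};b_{-i})=\sum_{k=1}^nV_k(y;b_{-i})=W(y).
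\]
As the order of the references is irrelevant, this is the insurance property. By Proposition \ref{insure}, the procedure is collusion-proof.

It remains to prove continuity. The matrix of system \eqref{system} does not depend on $w$, and its right-hand side is continuous in $w$. By the theorem of Hoffman (1952), the distance from a point to the solution set of a feasible system of linear inequalities is at most a constant, depending only on the matrix, times the largest violation of a constraint. So if $w^r\to w$, the systems for $w^r$ have solutions converging to $z_w$. The sequence $z_{w^r}$ is then bounded, and each of its cluster points solves the system for $w$ and has norm at most that of $z_w$. Hence $z_{w^r}\to z_w$.
\end{proof}

\section*{References}
\begin{verse}

Ausubel, L.M. and Milgrom, P.R. (2002). \textit{Ascending Auctions with Package Bidding}, Frontiers of Theoretical Economics, 1, Article 1.

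Bogomolnaia, A. and Moulin, H. (2022). \textit{Fair Division with Money and Prices}, arXiv:2202.08117.

Boucheron, S., Lugosi, G. and Massart, P. (2000). \textit{A Sharp Concentration Inequality with Applications}, Random Structures and Algorithms, 16, 277--292.

Briata, F., Dall'Aglio, A., Dall'Aglio, M. and Fragnelli, V. (2017). \textit{The Shapley Value in the Knaster Gain Game}, Annals of Operations Research, 259, 1--19.

Briata, F., Dall'Aglio, M. and Fragnelli, V. (2012). \textit{Dynamic Collusion and Collusion Games in Knaster's Procedure}, AUCO Czech Economic Review, 6, 199--208.

Che, Y.-K. and Kim, J. (2006). \textit{Robustly Collusion-Proof Implementation}, Econometrica, 74, 1063--1107.

Cramton, P., Gibbons, R. and Klemperer, P. (1987). \textit{Dissolving a Partnership Efficiently}, Econometrica, 55, 615--632.

Cs\'oka, E. (2025). \textit{Prior-free Collusion-proof Dynamic Mechanisms}, arXiv:2511.15727.

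Cs\'oka, E. (2026). \textit{From the Social Choice Problem to a Collusion-Proof Tendering Mechanism for Dynamic Stochastic Projects}, arXiv:2608.28722.

Cs\'oka, E., Liu, H., Rodivilov, A. and Teytelboym, A. (2024). \textit{A Collusion-Proof Efficient Dynamic Mechanism}, working paper.

Feder, T. and Mihail, M. (1992). \textit{Balanced Matroids}, Proceedings of the 24th ACM Symposium on Theory of Computing, 26--38.

Fragnelli, V. and Marina, M.E. (2009). \textit{Strategic Manipulations and Collusions in Knaster Procedure}, AUCO Czech Economic Review, 3, 143--153.

Fu, H., Haghpanah, N., Hartline, J. and Kleinberg, R. (2014). \textit{Optimal Auctions for Correlated Buyers with Sampling}, arXiv:1406.1571.

Fujinaka, Y. (2008). \textit{A Bayesian Incentive Compatible Mechanism for Fair Division}, GCOE Discussion Paper 14, Osaka University.

Galavotti, S., Muto, N. and Oyama, D. (2011). \textit{On Efficient Partnership Dissolution under Ex Post Individual Rationality}, Economic Theory, 48, 87--123.

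Green, J. and Laffont, J.-J. (1979). \textit{Incentives in Public Decision-Making}, Amsterdam, North-Holland.

Hartline, J., Kleinberg, R. and Malekian, A. (2011). \textit{Bayesian Incentive Compatibility via Matchings}, Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms, 734--747.

Hoffman, A.J. (1952). \textit{On Approximate Solutions of Systems of Linear Inequalities}, Journal of Research of the National Bureau of Standards, 49, 263--265.

Holmstr\"om, B. (1979). \textit{Groves' Scheme on Restricted Domains}, Econometrica, 47, 1137--1144.

Knaster, B. (1946). \textit{Sur le Probl\`eme du Partage Pragmatique de H. Steinhaus}, Annales de la Soci\'et\'e Polonaise de Math\'ematique, 19, 228--230.

Marsh, R.J. and Scott, J.S. (2016). \textit{Twists of Pl\"ucker Coordinates as Dimer Partition Functions}, Communications in Mathematical Physics, 341, 821--884.

Safronov, M. (2018). \textit{Coalition-Proof Full Efficient Implementation}, Journal of Economic Theory, 177, 659--677.

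Segal, I. and Whinston, M.D. (2011). \textit{A Simple Status Quo that Ensures Participation (with Application to Efficient Bargaining)}, Theoretical Economics, 6, 109--125.

Shapley, L.S. (1953). \textit{A Value for n-Person Games}, in Kuhn, H.W. and Tucker, A.W. (eds.), Contributions to the Theory of Games II, Princeton, Princeton University Press, 307--317.

Strassen, V. (1965). \textit{The Existence of Probability Measures with Given Marginals}, Annals of Mathematical Statistics, 36, 423--439.

\end{verse}

\end{document}
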